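# THE MOMENT HIERARCHY OF MINIMAX STOCHASTIC LINEAR PROGRAMS IS STRICT UP TO ORDER FOUR AND ENDS THERE

Claude

*Autonomous unpublished manuscript*

**1.** ŽÁČKOVÁ [19] treated a stochastic linear program with linear penalties as a game against the distribution of its data. In cases where ranges and means are known, she showed that the minimax solutions are the projections of the solutions of an ordinary linear program. We determine what replaces the linear program when the ranges and all mixed moments up to order $k$ are known. The non-empty affine images of the sets of minimax solutions are exactly the following sets.

| Order | Sets obtained |
|---|---|
| $k=1$ | polyhedra |
| $k=2$ | affine images of feasible sets of copositive programs |
| $k=3$ | the same, with copositive cubic forms in place of matrices |
| $k\ge4$ | affine images of arbitrary closed convex semialgebraic sets |

We prove that each class is strictly larger than the preceding one. There are problems of order two that are equivalent to no semidefinite program, and problems of order three that are equivalent to no copositive program. There are problems of order four that are equivalent to no problem of order three. This holds for any number of auxiliary variables, even when only the right-hand side is random. The examples have degenerate moment data. For non-degenerate data we prove that the size of the corresponding exact formulations of the objective is unbounded in a fixed dimension.

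Semidefinite formulations for two moments without ranges were given by BERTSIMAS, DOAN, NATARAJAN and TEO [3]. Restricting the support leads to copositive and completely positive programs [12, 18], and higher moments lead to cones of non-negative polynomials [13]. The NP-hardness results of [3] and of BERTSIMAS and POPESCU [4] do not exclude large formulations.

Convex semialgebraic sets with no semidefinite formulation of any size were found by SCHEIDERER [17]. BODIRSKY, KUMMER and THOM [6] showed that the cone of copositive $5\times5$ matrices is one of them. SAUNDERSON [16] excluded formulations over products of cones with short chains of faces. Our lower bounds exclude quadratic and cubic copositive cones of unrestricted size, which those results do not cover.

**2.** Write $E_n$ for $n$-dimensional Euclidean space and $E_n^+$ for its non-negative orthant. Let $\gamma\in E_n$ and $v_i>0$ be constants, and let $\xi=(A,b)$ be a random vector with distribution $F$. For $x\in E_n^+$ put
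$$H(x,F)=\gamma'x-\sum_{i=1}^m v_i\,\mathsf E_F\Big(\sum_{j=1}^n a_{ij}x_j-b_i\Big)^+ .$$

Prescribe a compact interval for each component of $\xi$; it may be a single point. Prescribe also all mixed moments of $\xi$ of order at most $k$. Let $\mathscr F$ be the set of distributions meeting these requirements, and assume it is non-empty. We call $G=(E_n^+,\mathscr F,H)$ a *game of order $k$*. Its *solutions* are the points of $E_n^+$ maximizing the concave function
$$\varphi(x)=\min_{F\in\mathscr F}H(x,F).$$
The *hypograph* of $G$ is $\{(x,t):x\ge0,\ t\le\varphi(x)\}$. Let $\mathscr S_k$ be the class of non-empty affine images of solution sets of games of order $k$.

The games in Sections 5 and 7 of [19] have the same functions $\varphi$ as games of order one. The independence of the rows assumed there has no effect, because $H$ is a sum over rows.

**3.** Let $P_k^r$ be the cone of forms of degree $k$ in $r$ variables that are non-negative on $E_r^+$. Thus $P_2^r$ is the cone of copositive matrices. A *$k$-lift* of a set $C$ is a representation
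$$C=\{\pi(y):y\in E_N,\ B(y)\in P_k^r\}\tag{1}$$
with affine maps $\pi$ and $B$. Its *size* is $N+r$. A *semidefinite lift* is defined in the same way, using the cone of positive semidefinite quadratic forms.

Finitely many conditions $B_j(y)\in P_k^{r_j}$ can be merged by adding the forms, written in disjoint sets of variables. A linear inequality is the case $r=1$. Hence the sets with a $k$-lift include the polyhedra and are closed under finite intersections, affine images and affine preimages. The same holds for semidefinite lifts.

Multiplying the forms by the sum of their variables turns a $k$-lift into a $(k+1)$-lift. Writing each variable as a difference of two non-negative ones turns a semidefinite lift into a 2-lift.

We use two known results.

(A) *The cone $P_2^5$ has no semidefinite lift* [6].

(B) *The form $R(d)=d_1^2d_2^2+d_2^2d_3^2+d_3^2d_1^2+d_4^4-4d_1d_2d_3d_4$ is non-negative on $E_4$ and is not a sum of squares of quadratic forms* (CHOI and LAM [8]).

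We also use the Tarski–Seidenberg theorem and the following standard facts [5, 9]. Every semialgebraic family of non-empty sets has a semialgebraic selection. A semialgebraic map on an open set is of class $C^2$ on a dense open subset. A closed semialgebraic set is a finite union of sets defined by finitely many non-strict polynomial inequalities.

**4.** We first bound the classes $\mathscr S_k$ from above. The following elementary property separates degree three from degree four. Related facts on local minima of cubics are in AHMADI and ZHANG [1].

**Lemma 1.** *Let $q$ be a polynomial of degree at most three.* (i) *If $q\ge0$ on a relatively open convex set, its zeros in that set form a convex set.* (ii) *If $q\ge0$ on a polytope, its zeros in the polytope form a finite union of polytopes.*

Proof. (i) On the line through two such zeros, $q$ has two double roots, so it vanishes identically there.

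(ii) Let $W$ be the set of zeros in the relative interior of a face $\Phi$. By (i), $W$ is convex, so $q$ vanishes on its affine hull. The zero set is therefore the union of the polytopes $\Phi\cap\operatorname{aff}W$. ∎

**Theorem 1.** *The hypograph and the solution set of a game of order $k$ are closed, convex and semialgebraic. If $k\le3$, they have $k$-lifts. No regularity of the moment data is needed.*

Proof. The function $\varphi$ is concave and Lipschitz. By Carathéodory's theorem, the minimum defining it may be taken over distributions with a bounded number of atoms. So $\varphi$ is semialgebraic, and the first assertion follows.

Let $k\le3$, and let $\mu$ be the prescribed moment vector. Write $\mu(q)$ for the resulting expectation of a polynomial $q$ of degree at most $k$. For a compact set $Z$, let $M(Z)$ be the set of moment vectors of distributions on $Z$.

We claim that some finite union of polytopes $Z$, inside the box of ranges, carries every $F\in\mathscr F$ and has $\mu$ in the relative interior of $M(Z)$. Start with the box itself. If $\mu$ is on the relative boundary of $M(Z)$, there is a polynomial $q$ of degree at most $k$ with $\mu(q)=0$ that is non-negative and not identically zero on $Z$. Replace $Z$ by the zeros of $q$ in $Z$. The new set carries every $F\in\mathscr F$ and is a finite union of polytopes by Lemma 1. The dimension of $M(Z)$ has decreased, so the process stops.

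The integrand of $H$ is $\psi=\min_I\psi_I$, where $I$ runs over the subsets of $\{1,\dots,m\}$ and
$$\psi_I(x,\xi)=\gamma'x-\sum_{i\in I}v_i\Big(\sum_j a_{ij}x_j-b_i\Big).$$
Fix $x$. The least expectation of $\psi(x,\cdot)$ over distributions on $Z$ with given moments is a finite convex function on $M(Z)$. It has a subgradient at $\mu$. This gives a polynomial $q$ of degree at most $k$ with $q\le\psi(x,\cdot)$ on $Z$ and $\mu(q)=\varphi(x)$. Thus $t\le\varphi(x)$ if and only if some $q$ of degree at most $k$ satisfies
$$t\le\mu(q),\qquad \psi_I(x,\cdot)-q\ge0\ \text{ on }Z\ \text{ for all }I.$$
Write the points of each polytope of $Z$ as convex combinations of its vertices, and homogenize in the weights. The last conditions become conditions of the type (1), affine in $(x,q)$. The solution set is empty or is the section of the hypograph at $t=\max\varphi$. ∎

**5.** The converse requires a construction. The decision $x$ enters the penalty only through functions affine in $\xi$, and the moments are fixed. We must nevertheless make the game test an arbitrary polynomial of degree $k$ for non-negativity.

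Let $k\ge2$. Let $q$ be a polynomial of degree at most $k$, non-negative on $[0,1]^d$, and suppose that
$$V=\{u\in[0,1]^d:q(u)=0\}\tag{2}$$
is non-empty. The polynomials of degree at most $k$, restricted to $V$, form a space of some dimension $D$. Choose points $g_1,\dots,g_D\in V$ and polynomials $L_1,\dots,L_D$ of degree at most $k$ with $L_i(g_j)=\delta_{ij}$. Every polynomial $f$ of degree at most $k$ then equals $\sum_i f(g_i)L_i$ on $V$. Put
$$f_x=\sum_{i=1}^Dx_iL_i,\qquad K(V)=\{x:f_x\ge0\text{ on }V\}\subset E_D^+ .$$

**Theorem 2.** (i) *There is a game of order $k$ with a single constraint, with $\max\varphi=0$ and solution set $K(V)\times\{0\}$.* (ii) *There is a game of order $k$ with constant matrix $A$, with $\max\varphi=0$ and solution set $K(V)\cap[0,1]^D$.*

Proof. Besides $u\in E_d$, take variables $s=(s_1,\dots,s_D)$, where $s_i=(s_{i0},\dots,s_{ik})\in E_{k+1}$. Let $\mathscr A_i$ be the set of points $(u,s)$ with
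$$u=g_i,\qquad s_i\in\{0,1\}^{k+1}\setminus\{0\},\qquad s_j=0\ \ (j\ne i).$$
Let $F_0$ be the uniform distribution on the finite set $\mathscr A=\bigcup_i\mathscr A_i$. Put
$$\eta_i=s_{i0}-s_{i1}-\dots-s_{ik},$$
and let $h_1,h_2,\dots$ be the list of all the affine functions
$$u_j,\quad 1-u_j,\quad s_{il},\quad 1-s_{il},\quad 1-s_{il}\pm(u_j-g_{ij}).$$
The random data will be $(\eta,h)$. We prescribe the ranges $-k\le\eta_i\le1$ and $0\le h_e\le2$, and the moments up to order $k$ that $(\eta,h)$ has under $F_0$.

We first describe $\mathscr F$. The map $(u,s)\mapsto(\eta,h)$ is affine and injective. The square of any affine equation of its image has expectation zero, so every $F\in\mathscr F$ may be regarded as a distribution of $(u,s)$. The ranges put $(u,s)$ in the unit cube. The relations $\mathsf E_Fq(u)=0$ and $\mathsf E_Fs_{il}(1-s_{il})=0$ then give $u\in V$ and $s_{il}\in\{0,1\}$ almost surely. If $s_{il}=1$, the last functions in the list force $u=g_i$. Hence $F$ is carried by
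$$Z=\mathscr A\cup(V\times\{0\}).$$
Conversely, every point of $Z$ respects the ranges. So $\mathscr F$ consists of the distributions on $Z$ having the moments of $F_0$ up to order $k$.

Let $\chi$ be the indicator of $V\times\{0\}$. On $Z$, the indicator of $s_i\ne0$ is $(1-\chi)L_i(u)$, and $\eta_i^+$ is the indicator of $s_i=(1,0,\dots,0)$. Therefore, on $Z$,
$$\eta_i^+=\Big[\prod_{l=1}^k(1-s_{il})-1+L_i(u)\Big]-\chi L_i(u).$$
The bracket has degree at most $k$, so its expectation is the same for all $F\in\mathscr F$. Call it $\gamma_i$. Then
$$\gamma'x-\sum_i x_i\,\mathsf E_F\eta_i^+=\mathsf E_F\{\chi f_x(u)\}.\tag{3}$$

The right side of (3) vanishes at $F_0$. If $x\in K(V)$, it is non-negative for every $F$. Suppose instead that $f_x(u^*)<0$ for some $u^*\in V$. Consider the signed measure
$$\sigma=\delta_{(u^*,0)}+\sum_{i=1}^DL_i(u^*)\sum_{(u,s)\in\mathscr A_i}(-1)^{s_{i0}+\dots+s_{ik}}\,\delta_{(u,s)} .$$
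The alternating sum of a polynomial $p$ of degree at most $k$ over the vertices of a $(k+1)$-dimensional cube is zero. Hence
$$\int p\,d\sigma=p(u^*,0)-\sum_iL_i(u^*)\,p(g_i,0)=0 .$$
Thus $F_0+\theta\sigma\in\mathscr F$ for small $\theta>0$, and for this distribution (3) equals $\theta f_x(u^*)<0$. We have shown that the minimum of (3) over $\mathscr F$ is zero for $x\in K(V)$ and negative otherwise.

(i) Take variables $(x,\bar x)\ge0$, the objective $\gamma'x-\sum_e\bar x_e$, and the constraint
$$\sum_i\eta_ix_i+\sum_eh_e\bar x_e\le0$$
with unit penalty. On $Z$ at most one $\eta_i$ is non-zero, so for $\bar x=0$ the payoff is (3). For $\bar x\ne0$, the payoff against $F_0$ is at most $-\sum_e\bar x_e<0$, because $h\ge0$.

(ii) Take the objective $\gamma'x$ and the constraints
$$x_i\le1-\eta_i,\qquad x_i\le1,\qquad 0\le h_e$$
with unit penalties. On $Z$ each $\eta_i$ is an integer not exceeding one. So $(x_i-1+\eta_i)^+\ge x_i\eta_i^+$ for $x_i\ge0$, with equality when $x_i\le1$. The payoff is therefore (3) on the unit cube, and outside the cube it is negative against $F_0$. ∎

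**6.** We can now identify the classes. For $k\ge4$ we use the familiar device of imposing polynomial equations through their squares; compare the tensor reformulations of PEÑA, VERA and ZULUAGA [14].

**Theorem 3.** *For $k\le3$, the class $\mathscr S_k$ consists of the non-empty sets with a $k$-lift. For $k\ge4$, it consists of the non-empty affine images of closed convex semialgebraic sets. Games with at most one random constraint suffice in every case.*

Proof. Theorem 1 gives one inclusion. For the other, a set with a 1-lift is a polyhedron, and is obtained from a game with constant data and $\gamma=0$.

Let $k\ge2$. Consider a non-empty set
$$Y=\{y:B(y)\ge0\text{ on }V\},\tag{4}$$
where $V$ is as in (2) and $B$ is an affine map into the polynomials of degree at most $k$. To the game of Theorem 2(i) add variables $y^+,y^-\ge0$ and the equations $x_i=B(y^+-y^-)(g_i)$. Write each equation as two penalized inequalities with constant coefficients. The new function $\varphi$ is non-positive, and vanishes exactly when $\bar x=0$, $x\in K(V)$ and the equations hold. Hence $Y$ is the image of the solution set under $y^+-y^-$, and $Y\in\mathscr S_k$.

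For $q=(\sum_ju_j-1)^2$, the set $V$ is the standard simplex. Every non-empty set (1) is therefore an affine image of a set (4). This settles $k=2,3$.

Let $k\ge4$, and let $Y$ be non-empty, closed, convex and semialgebraic. Let $W$ be the set of $\omega=(\omega_0,\bar\omega)$ of norm at most one such that $\omega_0+\bar\omega'y\ge0$ on $Y$. These inequalities define $Y$. The set $W$ is compact and semialgebraic, so
$$W=\bigcup_i\{\omega:p_{i1}(\omega)\ge0,\dots,p_{iJ}(\omega)\ge0\}$$
for finitely many polynomials $p_{ij}$. The solutions $(\omega,t)$ of
$$\prod_i\sum_{j=1}^J\big(p_{ij}(\omega)-t_j^2\big)^2=0$$
form a compact set that projects onto $W$.

Map this set by all monomials $u_\alpha=(\omega,t)^\alpha$ of degree up to that of the equation. Its image $V$ is defined by linear equations and by the equations $u_{\alpha+\beta}=u_\alpha u_\beta$. After an affine change of coordinates, $V$ lies in the unit cube. It has the form (2), with $q$ the sum of the squares of its equations, and $\deg q\le4$. Since $\omega$ is an affine function of $u$, the set $Y$ has the form (4) with $B(y)(u)=\omega_0(u)+\bar\omega(u)'y$. ∎

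**7.** We turn to the lower bounds. Let $\Delta$ be the standard simplex in $E_\rho$. On $\Delta$, polynomials of degree at most $\kappa$ are identified with forms of degree $\kappa$. For $V=\Delta$ and order $\kappa$, the solution set in Theorem 2(ii) is thus identified with the compact set
$$Q_\kappa^\rho=\{f\in P_\kappa^\rho:f(g_i)\le1,\ i=1,\dots,D\}.$$
Every member of $P_\kappa^\rho$ has a positive multiple in $Q_\kappa^\rho$. We measure forms by the maximum norm on $\Delta$.

Call a compact set a *limit of $k$-lifts* if it is a Hausdorff limit of sets with $k$-lifts of bounded size. Define *limit of semidefinite lifts* likewise. A compact set with a lift is trivially such a limit.

The next lemma is an approximate version of the factorization theorem of GOUVEIA, PARRILO and THOMAS [11].

**Lemma 2.** *Let $Q=Q_\kappa^\rho$ be a limit of $k$-lifts. Then there are an integer $r$ and a semialgebraic map $w:\Delta\times(0,1)\to E_r^+$ with the following property. For each $f\in Q$ there are forms $B_\varepsilon\in P_k^r$ such that*
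$$\lim_{\varepsilon\to0}B_\varepsilon\big(w(u,\varepsilon)\big)=f(u)\qquad(u\in\Delta).\tag{5}$$
*If $Q$ is a limit of semidefinite lifts, the $B_\varepsilon$ can be taken to be positive semidefinite quadratic forms.*

Proof. Fix $\varepsilon$, and take a lift of a set at distance less than $\varepsilon$ from $Q$. Add the constraints $|y_j|\le M$. Since $Q$ is compact, the distance stays below $\varepsilon$ for large $M$.

Merge the constraints into one form $B(y)$, and add to it $\delta$ times the sum of the $k$-th powers of its variables. The resulting feasible sets are compact and decrease to the unperturbed one as $\delta\to0$. So the distance stays below $\varepsilon$ for small $\delta>0$. Keep the notation $B$ for the perturbed map. Some $B(y)$ is now interior to the cone, and the size is still bounded independently of $\varepsilon$.

For $u\in\Delta$, the affine function $y\mapsto\pi(y)(u)+\varepsilon$ is non-negative on the feasible set. By conic duality under strict feasibility [2], it equals $c+\lambda(B(y))$ for all $y$, with $c\ge0$ and $\lambda$ in the dual cone. That cone is generated by evaluations at points of the orthant. By Carathéodory's theorem and homogeneity, $\lambda$ is a sum of $J$ evaluations, with $J$ depending only on $k$ and the size. Put
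$$\tilde B(y)(w_0,w^1,\dots,w^J)=w_0^k+\sum_{j=1}^JB(y)(w^j).$$
Then for every $u\in\Delta$ there is $w\ge0$ with
$$\pi(y)(u)+\varepsilon=\tilde B(y)(w)\quad\text{for all }y.\tag{6}$$
In the semidefinite case the evaluation points are arbitrary vectors. We write them as differences of non-negative vectors, which keeps $\tilde B(y)$ positive semidefinite for feasible $y$.

By adding unused variables we may assume that all dimensions are independent of $\varepsilon$. The bound on the distance and the solvability of (6) for all $u$ are semialgebraic conditions on $(\varepsilon,\pi,B)$. Select $(\pi,B)$ semialgebraically in $\varepsilon$, and then $w$ semialgebraically in $(u,\varepsilon)$.

Given $f\in Q$, choose a feasible $y$ with $\|\pi(y)-f\|<\varepsilon$ and put $B_\varepsilon=\tilde B(y)$. By (6), $B_\varepsilon(w(u,\varepsilon))$ is within $2\varepsilon$ of $f(u)$. ∎

The points $w(u,\varepsilon)$ may approach the boundary of the orthant, and the forms $B_\varepsilon$ may diverge. For $k\le3$ we can nevertheless pass to the limit, and obtain points *interior* to the region where the forms are non-negative. The normalization by a largest minor is modelled on ROTHVOSS [15]; see [7] for a semidefinite counterpart.

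**Lemma 3.** *Let $Q=Q_\kappa^\rho$ be a limit of $k$-lifts, where $k\le3$. Then $\Delta$ has a finite partition into semialgebraic sets $U$, each with an open convex cone $\Omega$ and a semialgebraic map $z:U\to\Omega$, such that the following holds. For every $f\in P_\kappa^\rho$ and every $U$, there is a form $T$ of degree $k$ with*
$$T\ge0\ \text{ on }\Omega,\qquad f=T\circ z\ \text{ on }U.\tag{7}$$
*If $Q$ is a limit of semidefinite lifts, $T$ can be taken to be a positive semidefinite quadratic form.*

Proof. A semialgebraic function of $\varepsilon$ either vanishes for small $\varepsilon>0$ or is asymptotic to $c\varepsilon^p$, with $c\ne0$ and $p$ rational. We say that its exponent is $\infty$ or $p$, respectively. In a semialgebraic family only finitely many exponents occur. Indeed, the graphs lie on plane algebraic curves of bounded degree, and the finite exponents are determined by the edges of their Newton polygons. The parameters giving a fixed exponent form a semialgebraic set.

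Partition $\Delta$ according to the exponents $p_j$ of the coordinates $w_j(u,\cdot)$ from Lemma 2, and fix a part $U$. Delete the coordinates with exponent $\infty$, setting the corresponding variables of $B_\varepsilon$ to zero. Some coordinate remains, since $Q$ contains a form positive on $\Delta$. Divide each remaining $w_j$ by $\varepsilon^{p_j}$, and make the inverse substitution in $B_\varepsilon$. The forms remain non-negative on the orthant, and (5) still holds on $U$. Moreover,
$$w(u,\varepsilon)\to\alpha(u)\qquad(u\in U),$$
where every coordinate of $\alpha(u)$ is positive.

The germs at $0^+$ of semialgebraic functions form a field. Let $\nu$ be the rank over this field of the vectors $w(u,\cdot)$, $u\in U$. The $\nu\times\nu$ minors of the matrices $\big(w(u_1,\cdot),\dots,w(u_\nu,\cdot)\big)$, with $u_i\in U$, have finitely many exponents. Fix points $u_1,\dots,u_\nu$ and a minor for which the exponent is least. By Cramer's rule, for each $u\in U$ and all small $\varepsilon$,
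$$w(u,\varepsilon)=\sum_{i=1}^\nu z_i(u,\varepsilon)\,w(u_i,\varepsilon),$$
where each $z_i(u,\cdot)$ is the quotient of another such minor by the chosen one. Hence $z(u)=\lim_{\varepsilon\to0}z(u,\varepsilon)$ exists and is semialgebraic in $u$. Also $z(u_i)=e_i$, the $i$-th unit vector.

Let $\Omega$ be the set of $\zeta\in E_\nu$ for which $\sum_i\zeta_i\alpha(u_i)$ has all coordinates positive. This is an open convex cone. It contains every $z(u)$, because $\sum_iz_i(u)\alpha(u_i)=\alpha(u)$.

It suffices to treat $f\in Q$. Put
$$T_\varepsilon(\zeta)=B_\varepsilon\Big(\sum_i\zeta_i\,w(u_i,\varepsilon)\Big).$$
For each $\zeta\in\Omega$ we have $T_\varepsilon(\zeta)\ge0$ when $\varepsilon$ is small. Also $T_\varepsilon(e_i)\to f(u_i)$.

Suppose that the coefficients of $T_\varepsilon$ are unbounded as $\varepsilon\to0$. After normalization, a subsequence tends to a non-zero form that is non-negative on $\Omega$ and vanishes at $e_1,\dots,e_\nu\in\Omega$. By Lemma 1(i), this form vanishes on their convex hull. By homogeneity it vanishes on $E_\nu^+$, hence identically, which is a contradiction.

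So a subsequence of the $T_\varepsilon$ converges to a form $T$, non-negative on $\Omega$. Along this subsequence,
$$f(u)=\lim T_\varepsilon\big(z(u,\varepsilon)\big)=T\big(z(u)\big).$$
Linear substitutions and limits preserve positive semidefiniteness, which gives the last assertion. ∎

**8.** Part (i) of the following theorem is a limiting form of (A). Parts (ii) and (iii) are the new lower bounds. The last step of (iii), which takes lowest-order terms at a general point, follows SCHEIDERER [17] in the form given by FAWZI [10].

**Theorem 4.** (i) *$Q_2^5$ is not a limit of semidefinite lifts.* (ii) *$Q_3^6$ is not a limit of 2-lifts.* (iii) *$Q_4^5$ is not a limit of 3-lifts.*

Proof. In each case suppose the contrary and apply Lemma 3. For a part $U$, let $\Sigma_U$ be the set of forms $f$ of degree $\kappa$ such that $f=T\circ z$ on $U$ for some positive semidefinite quadratic form $T$. The pairs $(f,T)$ with $f=T\circ z$ on $U$ form a linear space, so $\Sigma_U$ has a semidefinite lift. Every member of $\Sigma_U$ is non-negative on the closure of $U$.

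(i) Here $P_2^5\subset\Sigma_U$ for every $U$, and so $P_2^5=\bigcap_U\Sigma_U$. This contradicts (A).

(ii) Write the variables as $(u,t)$ with $u\in E_5$. Consider only the parts $U$ containing a point $(u^0,t^0)$ with $t^0>0$. Their closures cover $\Delta$. We shall prove that
$$P_3^5=\bigcap_U\{f(\cdot,0):f\in\Sigma_U\}.\tag{8}$$
The right side is contained in the left, since each point $(u,0)\in\Delta$ lies in the closure of one of these parts.

For the converse, fix $U$ and $(u^0,t^0)$. Suppose that $f\in P_3^6$ vanishes at $(u^0,t^0)$. Then the quadratic form $T$ in (7) has a local minimum at the point $z(u^0,t^0)$ of the open set $\Omega$. So $T$ is positive semidefinite and $f\in\Sigma_U$.

It therefore suffices to extend a given $f_0\in P_3^5$ to a member of $P_3^6$ vanishing at $(u^0,t^0)$. Put
$$d=u-\frac{t}{t^0}\,u^0,\qquad f(u,t)=f_0(d)+Mt\,|d|^2 .$$
Then $f(\cdot,0)=f_0$ and $f(u^0,t^0)=0$. Let $(u,t)\ge0$, and let $c$ denote constants depending only on $f_0,u^0,t^0$. If $|d|\le t$, then
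$$f_0(d)\ge-c|d|^3\ge-ct|d|^2 .$$
If $t\le|d|$, then $|u|\le c|d|$, and the mean value theorem gives
$$f_0(d)\ge f_0(u)-ct|d|^2\ge-ct|d|^2 .$$
Hence $f\in P_3^6$ for large $M$, and (8) follows.

By (8), $P_3^5$ has a semidefinite lift. So does $P_2^5$, which is its preimage under multiplication by $u_1+\dots+u_5$. This contradicts (A).

(iii) Use affine coordinates $u\in E_4$ on $\Delta$, so that quartic forms become polynomials of degree at most four. Some part $U$ has an interior point $u^0$ near which $z$ is of class $C^2$. Apply (7) to $f(u)=R(u-u^0)$, with $R$ from (B). The cubic $T$ vanishes at $z^0=z(u^0)$ and is non-negative near it. In suitable linear coordinates $h=(p,q)$,
$$T(z^0+h)=|p|^2+T_3(p,q),$$
where $T_3$ is a cubic form.

The form $T_3(0,q)$ is odd and non-negative near zero, so it vanishes. The points $h=(0,q)$ with small $q$ are then local minima, and the gradient vanishes there. Thus every monomial of $T_3$ has degree at least two in $p$, and
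$$T(z^0+h)=|p|^2\big(1+O(|h|)\big).$$

Let $p(d)$ be the $p$-part of $z(u^0+d)-z^0$. Then $R(d)=|p(d)|^2(1+o(1))$ as $d\to0$, so $p(d)=O(|d|^2)$. By Taylor's formula, $p(d)=p_2(d)+o(|d|^2)$ for a vector $p_2$ of quadratic forms. Therefore
$$R(d)=\lim_{\tau\to0}\tau^{-4}R(\tau d)=|p_2(d)|^2 ,$$
which contradicts (B). ∎

**Corollary.** *We have*
$$\mathscr S_1\subsetneq\mathscr S_2\subsetneq\mathscr S_3\subsetneq\mathscr S_4=\mathscr S_5=\cdots .$$
*For each $k=2,3,4$ there is a game of order $k$, with only $b$ random, whose solution set is compact and does not belong to $\mathscr S_{k-1}$. For $k=2$ this set has no semidefinite lift.*

Proof. The inclusions and equalities follow from Theorem 3 and Section 3. Theorem 2(ii) gives games with solution sets $Q_2^5$, $Q_3^6$ and $Q_4^5$. Apply Theorems 3 and 4, noting that polyhedra have semidefinite lifts. ∎

**9.** The covariance matrices in these examples are singular. Excluding such data does not restore a formulation whose size depends only on $m$ and $n$, such as the linear programs with at most $3^m$ rows in [19].

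Let $G$ be one of the three games of the Corollary, and let $F_1$ be the uniform distribution on its box of ranges. For $0<\theta<1$, let $G_\theta$ be the same game with the moments of $(1-\theta)F_0+\theta F_1$. The non-constant components of $b$ now have a positive definite covariance matrix. Their moment vector is interior to the set of moment vectors possible on the box.

**Theorem 5.** *Let $N(\theta)\le\infty$ be the least size of a lift of the hypograph of $G_\theta$. Here we mean a semidefinite lift if $k=2$, and a $(k-1)$-lift if $k=3,4$. Then $N(\theta)\to\infty$ as $\theta\to0$, although $m$ and $n$ are fixed.*

Proof. Let $\mathscr F_\theta$ and $\varphi_\theta$ belong to $G_\theta$. If $F\in\mathscr F$, then $(1-\theta)F+\theta F_1\in\mathscr F_\theta$. Conversely, every weak limit of members of $\mathscr F_\theta$ as $\theta\to0$ belongs to $\mathscr F$. Hence $\varphi_\theta\to\varphi$ pointwise. These functions have a common Lipschitz constant, so
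$$\delta_\theta=\max_{[0,1]^D}|\varphi_\theta-\varphi|\to0 .$$

The set $C_\theta=\{x\in[0,1]^D:\varphi_\theta(x)\ge-\delta_\theta\}$ contains the solution set $Q$ of $G$. It is contained in $\{x\in[0,1]^D:\varphi(x)\ge-2\delta_\theta\}$. By compactness, $C_\theta\to Q$ in the Hausdorff distance. A lift of the hypograph gives a lift of $C_\theta$ by adding a fixed number of linear inequalities. If $N(\theta)$ were bounded along a sequence $\theta\to0$, this would contradict Theorem 4. ∎

We do not know whether a single game with non-degenerate data can fail to have such a lift altogether.

**10.** The games of Theorem 2 can be specified by less information than all mixed moments. Enlarge the list $h_1,h_2,\dots$ by affine functions with values in $[0,2]$ on the unit cube, until their $k$-th powers span the polynomials of degree at most $k$ in $(u,s)$. This is possible because the $k$-th powers of any non-empty open set of affine functions span that space.

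The means and covariances force the affine relations among the data. The marginal moments of order $k$ then determine all mixed moments up to that order, and the proof is unchanged. Hence, given the ranges, the three steps of the Corollary are already produced by adding the covariance matrix, then the marginal skewnesses, and then the marginal kurtoses.

For $k\ge4$, the ranges can be omitted from the games constructed in Theorem 3. There $Z$ is defined by equations of degree at most two: those of $V$, together with $s_{il}(1-s_{il})=0$ and $s_{il}(u_j-g_{ij})=0$. Their squares have expectation zero, so the moments alone confine the distribution to $Z$.

## Summary

We consider stochastic linear programs with linear penalties whose data have known ranges and known mixed moments up to order $k$. Up to affine images, their non-empty sets of minimax solutions are the feasible sets of linear, copositive and cubic copositive programs for $k=1,2,3$, and all closed convex semialgebraic sets for $k\ge4$ (Theorem 3). These four classes are distinct, and the separating examples have only a random right-hand side (Theorem 4 and its Corollary). The examples have degenerate moment data. For non-degenerate data of a fixed dimension, exact formulations of the objective over the lower class admit no bound on their size (Theorem 5).
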